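# Simulating Beyond the Training Length: Limits and Guarantees for Wasserstein-Trained Sequential Simulators

Claude

*Autonomous unpublished manuscript*

We study whether a simulator with a latent state, fitted to sequences of length $p$, can be trusted over a longer horizon $T$. For contractive simulators, concatenating independent sequences gives a Wasserstein error of order $T/p$. We prove that no method does substantially better, even at $T=1.1p$. Once the observed and latent dimensions exceed absolute constants, the minimax error from $n\ge p^{2d+6}$ sequences is $T/p$ up to a factor $\log^3 n$, where $d$ is the state dimension. Unlimited data do not remove the obstruction. For every $\epsilon>0$, there are two simulators of dimension $O(1/\epsilon)$ whose laws coincide at length $p$ and are at distance at least $cTp^{-1-\epsilon}$ at length $T$. In both, observations two periods apart are independent. We then show that noise, unlike short memory, does permit extrapolation. If every direction of the state receives noise of size $\sigma$, agreement at length $p$ forces near-agreement over horizons exponential in a power of $\sigma^dp$. With comparably many observed and latent coordinates, the critical training length is therefore $\sigma^{-\Theta(d)}$.

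CCS Concepts: • **Computing methodologies** → *Modeling and simulation*

Additional Key Words and Phrases: Sequential simulator, latent state, what-if analysis, length generalization, minimax rate

## 1 INTRODUCTION

Stochastic simulators are often calibrated on short sequences and then run for longer. Zhu, Liu and Zheng [19] fit a partially observed recursion with neural network coefficients by Wasserstein training, and prove a convergence rate for the law of the sequences at the training length. They also propose to use the fitted simulator for what-if questions, one of which is to lengthen the sequences by 10%. Such questions are a main reason to fit a mechanism instead of resampling the data, but their theorem does not cover them.

The difficulty comes from the latent coordinates. A fully observed stationary Markov chain is determined by two consecutive states, whereas a hidden counter can change the behavior of a simulator just after the training window ends. The natural remedy is to require that the simulator forget its state at a geometric rate $\rho$. This excludes counters, and suggests that training at length $p$ should leave an error of order $\rho^p$.

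We show that this expectation is wrong, and answer three questions. First, what does stability guarantee? It gives an error of $1/p$ per period, which is achieved by concatenating independent windows, and essentially nothing more. Second, do more training sequences help? Sample sizes below $\exp(p^{o(1)})$ gain at most a factor $p^{o(1)}$. Even the exact law of a window gains at most $p^{O(1/d)}$ when the observed and latent dimensions are comparable. Third, what does make extrapolation valid? A floor on the noise does, without any stability, smoothness or genericity of the coefficients. Our lower bounds tolerate noise, so they also show how large this floor must be.

Determination of a hidden Markov law by finite windows goes back to [3] and [9]. Two chains with $r$ states each have the same observed law if they agree up to length $2r-1$, see [14], and [10] shows that logarithmic length suffices for generic chains. Our positive result extends the classical argument to continuous states and approximate agreement. In [16], an excess prediction loss of order $1/p$ is obtained for predictors with memory $p$, together with lower bounds for hidden Markov chains. Those results restrict the memory of the predictor, while we restrict only the length of the training data and ask for the law of a whole path. The qualitative form of our question is the finitely determined property of [13], and a deterministic analogue is studied in [5].

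Other work addresses neighboring questions. Wasserstein rates for structured laws of fixed dimension are given in [2] and [4]. Identifiability is established under injectivity conditions on the emission map in [1], and for finitely parameterized dynamics in [17]. Filter forgetting, as in [8], is another route to extrapolation at a fixed noise level. To our knowledge, none of these results determines the error of running a stable simulator beyond its training length.

We use several known ideas. That revealed increments can prevent a filter from forgetting a rapidly mixing signal is a phenomenon going back to [11], see also [15]. Our construction adds a clock that is exactly invisible in short windows, and an error-correcting Lipschitz encoding. The determinant argument in Lemma 4.6 comes from the analysis of greedy bases [6]. Our estimator is a minimum distance estimator [18] with the discriminators used in [4].

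Section 2 describes the model. Section 3 constructs the simulators, discriminator and estimator. Section 4 states and proves the results, with supporting proofs in the appendices.

## 2 MODEL SETUP

As in [19], a simulator updates a state $X_t=(S_t,Y_t)\in\mathbb R^{d_1}\times\mathbb R^{d-d_1}$ by
$$X_{t+1}=\mu(X_t)+\Sigma(X_t)\eta_{t+1}.\tag{1}$$
We take the elementary randomness $\eta_t$ to be i.i.d. standard Gaussian in $\mathbb R^d$. Only $S_t$ is observed. Under Assumption 1 below, the recursion has a unique stationary solution [7]. We write $P$ for the law of its observed process and $P_T$ for the law of $(S_1,\dots,S_T)$. Laws of paths are compared by
$$W(P_T,P'_T)=\inf\ \mathbb E\sum_{t=1}^T|S_t-S'_t|,$$
where the infimum is over couplings. Thus $W/T$ is an error per period. Total variation distance is denoted by TV, and the standard normal distribution function by $\Phi$.

We concentrate on length because the other what-if question in [19], about variance, has a short negative answer in this setting. Let $Y_{t+1}=\eta^{(2)}_{t+1}$ and $S_{t+1}=\pm c\cos(2\pi\Phi(Y_t))+\eta^{(1)}_{t+1}$. Both signs give the same observed process. Since $\cos(2\pi\Phi(y))$ increases with $|y|$, raising the noise variance moves the mean of $S_t$ in opposite directions.

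Throughout, $c$ and $C$ are positive constants that depend only on $d$ and on the contraction factor $\rho$, and may change from line to line.

## 3 METHOD

### 3.1 Echo Simulator

Our simulator draws a fresh latent value in each period and reports its increment from the previous one. At rare marks it supplies a guess of this value. An observer can use the increments to carry the guess forward long after the simulator has forgotten it. The error of the guess grows linearly and serves as a clock. At the next mark the simulator emits a signal that correlates with the guess only if the clock is near a prescribed reading.

Let $\mathbb T=\mathbb R/\mathbb Z$, with $\|\cdot\|$ the distance to zero. For $u\in\mathbb T^m$ put $\bar u=\sum_iu_i$. Let $\lambda=p$ or $\lambda_0\le\lambda\le p/2$, where $\lambda_0$ is a large constant and $p\ge 2\lambda_0$. Set
$$h=\lfloor\lambda/100\rfloor,\qquad J=4h,\qquad K=106h.$$
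By Bertrand's postulate, choose distinct primes $q_1,\dots,q_m$ in $[(2\lambda)^{1/m},C\lambda^{1/m}]$. Write $Q=\prod q_i$, $q_*=\max q_i$, $qu=(q_iu_i)_i$ and $\Lambda=\{x\in\mathbb T^m:qx=0\}$. The map $x\mapsto\bar x$ is an isomorphism from $\Lambda$ onto $Q^{-1}\mathbb Z/\mathbb Z$. If $\kappa_i\in[0,q_i)$ is the remainder of $K$ modulo $q_i$, then $\kappa\cdot x=K\bar x$ on $\Lambda$.

Using the Fejér kernel $F(z)=\sum_{|l|<J}(1-|l|/J)e^{2\pi ilz}\ge0$, define a probability on $\Lambda$ by $\nu(x)=(1+F(\bar x))/(2Q)$. Put $\hat\nu(l)=\sum_x\nu(x)e^{2\pi il\bar x}$. Since $K+J\le Q$,
$$\hat\nu\ge0,\qquad \hat\nu(l)=0\ \text{ for }J\le l\le K,\qquad \hat\nu(l)\ge\tfrac14\ \text{ for }|l|\le J/2.\tag{2}$$

In each period, draw the following independent variables:

- $U_t$ and $V_t$, uniform on $\mathbb T^m$, and $\xi_t\sim\nu$;
- $\zeta_t\in\mathbb T$, with density $1+\frac12\cos2\pi\zeta$;
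- $g_t$ and $g'_t$, standard normal;
- $b_t\in[0,1]$ with $\mathbb P(b_t\ge1/2)\ge c$, specified in Appendix A.

Define thresholds by $\mathbb P(g_t>\theta)=1/p$ and $\mathbb P(g'_t>\theta')=\lambda/p$, allowing $\theta'=-\infty$. Period $t$ is a *mark*, written $R_t=*$, if $g_t>\theta$. Otherwise $R_t=\mathbf 1\{g'_t>\theta'\}$, and we call $R_t=1$ a *tick*. The weight of the period is
$$w_t=\min\{1,\ |g_t-\theta|/\tau,\ |g'_t-\theta'|/\tau\},$$
multiplied by $b_t$ at a mark. Here $\tau=c/\sqrt{\log p}$ if $\lambda=p$, and $\tau=c/(\lambda\sqrt{\log p})$ otherwise. Appendix A shows that
$$\mathbb P(|g_t-\theta|<\tau)\le\frac1{4p},\qquad\mathbb P(|g'_t-\theta'|<\tau)\le\frac1{4p}.\tag{3}$$

For a parameter $\vartheta\in\{0,1/2\}$, the period reports $4m+1$ angles:
$$A_t=\begin{cases}(qU_t,\ qV_t,\ U_t-U_{t-1}-R_tV_{t-1},\ V_t-V_{t-1},\ 0),&R_t\in\{0,1\},\\ (qU_t,\ qV_t,\ U_t,\ V_t+\xi_t,\ B_t),&R_t=*,\end{cases}\tag{4}$$
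where $B_t=\bar U_{t-1}-\kappa\cdot V_{t-1}+\zeta_t+\vartheta$.

A torus embeds smoothly as a hypersurface. Three disjoint copies and inverse stereographic projection therefore give a smooth embedding $\iota$ of $\{0,1,*\}\times\mathbb T^{4m+1}$ in the unit sphere of $\mathbb R^{4m+3}$. It is bi-Lipschitz on each component, and the components are a positive distance apart. The *clean output* is
$$Z_t=a\,w_t\,\iota(R_t,A_t),\qquad a=c\min\{\tau,1/q_*\}.\tag{5}$$

### 3.2 Discriminator

Call $I=[s,t]\subset[1,T]$, with $s<t$, a *cycle* of a clean path if all weights in $I$ are positive and its marks are exactly $s$ and $t$. On a cycle, the types $R_u$, weights and angles can be read from the path.

Let $j_u$ be the number of ticks in $(s,u]$. For $s\le u<t$ put
$$\hat U_u=U_u+j_u\xi_s,\qquad\hat V_u=V_u+\xi_s.\tag{6}$$
These are the observer's guesses. They are reported at time $s$, and they have the same increments in (4) as $(U_u,V_u)$, so they can be computed recursively from the angles. They also satisfy $q\hat U_u=qU_u$ and $q\hat V_u=qV_u$. With $j=j_{t-1}$, the observer can compute
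$$\Theta_I=B_t-\textstyle\sum_i\hat U_{t-1,i}+\kappa\cdot\hat V_{t-1}=(K-j)\bar\xi_s+\zeta_t+\vartheta.\tag{7}$$
The discriminator is $G=\sum_IG_I$, where $G_I=(\min_{u\in I}w_u)\cos2\pi\Theta_I$ if $I$ is a cycle and $G_I=0$ otherwise.

### 3.3 Training

For the statistical upper bounds, suppose that $n$ independent sequences from $P_p$ are given, with empirical law $\mathbb P_n$. Let $\alpha=n^{-1/(d+3)}$. Choose a smallest family of admissible simulators $P^1,\dots,P^M$ whose coefficients form a uniform $\alpha$-net on the ball of radius $\log n$. For each pair, choose a 1-Lipschitz Kantorovich potential attaining $W(P^i_p,P^j_p)$ and vanishing at zero. Let $\mathcal F$ be the set of these potentials. The estimator is
$$\hat P\in\arg\min_{P^i}\ \max_{f\in\mathcal F}|P^i_pf-\mathbb P_nf|.\tag{8}$$
This is Wasserstein training over finite classes. We make no claim about its computational cost.

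## 4 STATISTICAL PROPERTIES

### 4.1 Formulation of Problem

Let $\mathcal S(\sigma)$ be the set of observed laws of simulators satisfying Assumption 1. The largest error at horizon $T$ that is compatible with a population training loss of at most $\delta$ is
$$\mathcal E=\sup\{W(P_T,P'_T):P,P'\in\mathcal S(\sigma),\ W(P_p,P'_p)\le\delta\}.$$
The case $\delta=0$ corresponds to unlimited data and perfect training. The minimax risk is
$$\mathcal R=\inf_{\hat P_T}\ \sup_{P\in\mathcal S(\sigma)}\mathbb E\,W(\hat P_T,P_T).$$
The infimum is over all estimators based on $n$ independent sequences of length $p$, whether or not they output a simulator.

### 4.2 Specific Assumption and Theorem

**Assumption 1.** *For a fixed $\rho\in(0,1)$, a noise floor $\sigma\in[0,1]$, and all $x,x'$:*

1. $|\mu(x)-\mu(x')|^2+\|\Sigma(x)-\Sigma(x')\|_F^2\le\rho^2|x-x'|^2$;
2. $|\mu(x)|\le1$ *and* $\sigma^2I\preceq\Sigma(x)\Sigma(x)^\top\preceq I$.

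**Theorem 4.1.** *Let $p\ge C$, $T\ge1.1p$ and $0\le\delta\le1/p$, and put $k=\min\{p,\log(1/\delta)\}$.*

*(i) For every $\sigma$, we have $\mathcal E\le CT/p$.*

*(ii) If $d_1\ge7$, $d-d_1\ge9$ and $\sigma\le ck^{-3}$, then*
$$\mathcal E\ge ck^{-3}\,T/p.$$

*(iii) If $d_1\ge4m+3$ and $d-d_1\ge5m+4$ for an integer $m\ge1$, and $\sigma\le cp^{-3/m}$, then even for $\delta=0$,*
$$\mathcal E\ge cp^{-2/m}\,T/p.$$

*(iv) For every $\sigma>0$,*
$$\mathcal E\le C\sigma^{-1}T^2\exp\!\big(-c(\sigma^dk)^{1/(d+1)}\big).$$

*The lower bounds are witnessed by one-dependent processes, for which $(S_u)_{u\le t}$ and $(S_u)_{u\ge t+2}$ are independent. The bound in (iv) requires only condition 2, and holds for arbitrary laws of $X_0$.*

**Theorem 4.2.** *Let $p\ge C$, $T\ge1.1p$ and $n\ge p^{2d+6}$, and put $k=\min\{p,\log n\}$. Then (i)–(iv) hold with $\mathcal R$ in place of $\mathcal E$. The upper bounds are achieved by (8), and the lower bounds require only $n\ge p$.*

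These bounds have three consequences.

- **Stability gives $1/p$ per period.** In the dimensions of (ii), with $\sigma=0$, the minimax risk is $T/p$ up to a factor $\log^3n$. In the worst case, a fitted mechanism extrapolates little better than concatenation.
- **The obstruction tolerates noise.** The same conclusion holds for uniformly elliptic simulators with a noise floor as large as $c/\log^3n$.
- **There is a critical training length.** Take $\delta=0$, $d_1=4m+3$ and $d=9m+7$. If $\sigma\le cp^{-48/d}$, then (iii) applies to a 10% extension. If $\sigma\ge p^{-(1-\epsilon)/d}$, the error tends to zero over all horizons up to $\exp(cp^{\epsilon/(d+1)})$.

### 4.3 Analysis

#### 4.3.1 Decomposition into Blocks

Restart a simulator every $p$ periods from an independent stationary state, and drive it with the same noise as the original. The restarted blocks are independent with law $P_p$. By contraction, the expected distance between the two states $u$ periods after a restart is at most $C\rho^u$. Hence $W(P_{Np},P_p^{\otimes N})\le CN$. Applying this to two simulators gives
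$$W(P_T,P'_T)\le\lceil T/p\rceil\,\big(C+W(P_p,P'_p)\big),\tag{9}$$
which proves (i).

#### 4.3.2 Agreement on Short Windows

The following lemma, proved in Appendix A, places our construction in the model class.

**Lemma 4.3.** *For each $\vartheta$ and $\sigma$, there is a one-dependent $P^\vartheta\in\mathcal S(\sigma)$, with $4m+3$ observed and $5m+4$ latent coordinates, whose output satisfies*
$$S_t=\Psi(R_t,w_t,A_t,N_t),\qquad|S_t-Z_t|\le C\sigma|N_t|.$$
*The $N_t$ are i.i.d. standard Gaussian vectors, independent of the variables of Section 3.1. The map $\Psi$ does not depend on $\vartheta$, and changing its first three arguments changes its value by at most one.*

Larger dimensions are covered by adding coordinates that carry only independent noise.

**Lemma 4.4.** *If $\lambda=p$, then $P^0_p=P^{1/2}_p$. Otherwise, both their total variation and their Wasserstein distance are at most $pe^{-c\lambda}$.*

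*Proof.* Condition on $(R_t,w_t)_{1\le t\le p}$, and suppose that there are at most $K-J$ ticks. We claim that the law of the angles does not depend on $\vartheta$.

Split $\{0,\dots,p\}$ into segments, starting a new one at each mark. Assign to each segment the first $4m$ angles of its observed periods, together with the angle $B_t$ of the following mark if there is one. These groups are conditionally independent. The last group does not involve $\vartheta$.

Consider a segment between marks $s<t$. The variables (6) are i.i.d. uniform and independent of $(\xi_s,\zeta_t)$. The group is a fixed function of them and of $\Theta_I$. The Fourier coefficients of $\zeta_t$ vanish outside $\{0,\pm1\}$, and $\hat\nu(K-j)=0$ by (2). By (7), $\Theta_I$ is uniform for both values of $\vartheta$.

In the initial segment, add one independent uniform element $x\in\Lambda$ to all the $U_u$. This preserves their joint law and the first $4m$ angles, and adds $\bar x$ to $B_t$. Since $\bar x+\zeta_t$ is uniform on $\mathbb T$, this group does not depend on $\vartheta$ either. The claim follows.

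Now $K-J=102h\ge1.01\lambda$. There cannot be more ticks than this when $\lambda=p$. Otherwise the Chernoff bound gives probability at most $e^{-c\lambda}$. Couple the types, weights and angles to agree off this event, use the same $N_t$, and apply Lemma 4.3. ∎

#### 4.3.3 Separation on Longer Windows

**Lemma 4.5.** *Put $\Delta=a/q_*$. If $T\ge1.1p$ and $\sigma\sqrt{\log p}\le c\Delta$, then $W(P^0_T,P^{1/2}_T)\ge c\Delta T/p$.*

*Proof.* We first show that any two realizations $z,z'$ of the clean output satisfy
$$|G_I(z)-G_I(z')|\le CD/\Delta,\qquad D=\max_{u\in I}|z_u-z'_u|.\tag{10}$$
Because $\iota$ takes values in the unit sphere,
$$|w_u-w'_u|\le D/a,\qquad\max(w_u,w'_u)\,|\iota(R_u,A_u)-\iota(R'_u,A'_u)|\le2D/a.$$
If one of the weights vanishes or the types differ at some $u\in I$, then both weights at $u$ are at most $CD/a$, and (10) follows. We may therefore assume that $I$ is a cycle of both paths, with the same types.

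Let $\beta$ be the largest distance between corresponding angles in $I$. The minimal weight of each path is at most $CD/(a\beta)$. This proves (10) when $\beta\ge1/(6q_*)$.

For smaller $\beta$, we claim that the $i$th coordinates of the guesses (6) differ between the two paths by at most $\beta/q_i$ at every time. Let $x$ be such a difference. At time $s$ we have $\|x\|\le\beta$. At later times the recursion and the induction hypothesis give $\|x\|\le3\beta<1/(2q_i)$. In both cases $q_i\|x\|=\|q_ix\|$. The latter is at most $\beta$, because $q\hat U_u$ and $q\hat V_u$ are reported angles. This proves the claim. Since $\kappa_i<q_i$, we obtain $\|\Theta_I-\Theta'_I\|\le(m+1)\beta$, and (10) follows.

Next we bound the mean of $G$. Given the types and weights, (7) shows that $\cos2\pi\Theta_I$ has mean $\hat\nu(K-j)/4\ge0$ when $\vartheta=0$, and the opposite mean when $\vartheta=1/2$.

There are at least $cpT$ intervals with between $1.05p$ and $1.07p$ interior periods. Fix one. By (3), its endpoints are both marks of weight at least $1/2$ with probability at least $c/p^2$. Independently, its interior periods are all non-marks of weight one with probability at least $(1-2/p)^{1.07p}\ge0.1$.

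The number of interior periods with $g'_u>\theta'$ is binomial with mean in $[1.05\lambda,1.07\lambda]$. For large $\lambda_0$, it lies in $[104h,108h]$ with probability at least $0.95$. Both interior events thus occur with probability at least $0.05$, and then $\hat\nu(K-j)\ge1/4$. Summing over intervals gives
$$\mathbb E_0G-\mathbb E_{1/2}G\ge cT/p.\tag{11}$$

Finally, take any coupling $(S,S')$ of the two observed paths. Extend it to their clean paths $Z,Z'$ using conditional laws. Let $\mathcal C$ be the set of intervals that are cycles of $Z$ or of $Z'$. Each period lies in at most four of them, and $\mathbb E|\mathcal C|\le2T/p$.

With $s_0=C\sigma\sqrt{\log p}$, put $e_u=(|S_u-Z_u|-s_0)_+$ and define $e'_u$ similarly. Gaussian tails give $\mathbb Ee_u,\mathbb Ee'_u\le s_0/p$. By (10),
$$|G(Z)-G(Z')|\le\frac C\Delta\Big(4\sum_{u=1}^T\big(|S_u-S'_u|+e_u+e'_u\big)+2s_0|\mathcal C|\Big).$$
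Taking expectations and using (11) yields $W(P^0_T,P^{1/2}_T)\ge(c\Delta-Cs_0)T/p$. ∎

#### 4.3.4 Finite-dimensional Approximation

The positive result rests on the following lemma, which replaces the number of hidden states in the classical theorem by an approximate dimension.

**Lemma 4.6.** *Let $M_1,\dots,M_N$ be linear operators on a normed space with $\sum_i\|M_iv\|\le\|v\|$. Suppose that a subspace $H$ of dimension at most $r\ge1$ satisfies $\operatorname{dist}(M_iv,H)\le\omega\|v\|$ for all $i$ and $v$.*

*Let $v_\emptyset$ be a unit vector, and put $v_{\mathbf i}=M_{i_t}\cdots M_{i_1}v_\emptyset$ for a word $\mathbf i=(i_1,\dots,i_t)$. Let $\varphi$ be a linear functional of norm at most one, with $|\varphi(v_{\mathbf i})|\le\gamma$ whenever $|\mathbf i|\le2r$. If $0<\epsilon\le1$ and $2r\sqrt\omega\le\epsilon$, then for every $T$,*
$$\sum_{|\mathbf i|=T}|\varphi(v_{\mathbf i})|\le2TN\epsilon+2\gamma(3/\epsilon)^{2r}.$$

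*Proof.* Start with $E_0=\operatorname{span}(v_\emptyset)$. If some unit vector $e\in E_j$ and some $i$ satisfy $\operatorname{dist}(M_ie,E_j)>\epsilon$, set $u_{j+1}=M_ie$ and $E_{j+1}=E_j+\mathbb Ru_{j+1}$. Otherwise stop.

Suppose that $2r$ vectors are added. By Hahn–Banach there are unit functionals $f_l$ vanishing on $E_{l-1}$ with $f_l(u_l)>\epsilon$. The matrix $(f_l(u_j))_{l,j\le2r}$ is triangular, so its determinant exceeds $\epsilon^{2r}$. Its entries are bounded by one, and it is entrywise within $\omega$ of a matrix of rank at most $r$. Its singular values are therefore at most $2r$, and the last $r$ are at most $2r\omega$. Its determinant is then at most $(2r\sqrt\omega)^{2r}$, a contradiction. So the procedure stops at a space $E=E_j$ with $j<2r$.

Each unit vector of $E_j$ is a combination of the $v_{\mathbf i}$ with $|\mathbf i|\le j$, whose coefficients have absolute sum at most $(3/\epsilon)^j$. This follows by induction, since a unit vector $e'+xu_{j+1}$ with $e'\in E_j$ has $|x|\le1/\epsilon$ and $\|e'\|\le1+1/\epsilon$. Hence $|\varphi(e)|\le\gamma(3/\epsilon)^{2r}\|e\|$ on $E$.

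For any $v$, let $e$ be a nearest point of $E$, so that $\|e\|\le2\|v\|$. Splitting $v=(v-e)+e$ gives
$$\sum_i\operatorname{dist}(M_iv,E)\le\operatorname{dist}(v,E)+2N\epsilon\|v\|,$$
$$|\varphi(v)|\le\operatorname{dist}(v,E)+2\gamma(3/\epsilon)^{2r}\|v\|.$$
Since $\sum_{|\mathbf i|=t}\|v_{\mathbf i}\|\le1$, iterating the first inequality gives $\sum_{|\mathbf i|=T}\operatorname{dist}(v_{\mathbf i},E)\le2TN\epsilon$. The second completes the proof. ∎

The noise floor supplies the subspace $H$, as shown in Appendix B.

**Lemma 4.7.** *Let $L\ge\max\{C,\log(1/\sigma)\}$. There is a subspace of $L^1(\mathbb R^d)$ of dimension at most $(CL/\sigma)^d$ that approximates within $e^{-(10d+2)L}$ every Gaussian density with mean in the unit ball and covariance between $\sigma^2I$ and $I$.*

#### 4.3.5 Balancing

*Proof of (iii).* Take $\lambda=p$. Then $\Delta\ge cp^{-2/m}$ and $\Delta/\sqrt{\log p}\ge cp^{-3/m}$. Apply Lemmas 4.4 and 4.5.

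*Proof of (ii).* Take $m=1$ and note that $k\ge\log p$. Choose $C_1\ge\lambda_0$ so large that $\lambda=C_1k$ gives $pe^{-c\lambda}\le e^{-k}$.

If $C_1k\le p/2$, use this $\lambda$. Then $e^{-k}=\delta$, so both window distances in Lemma 4.4 are at most $\delta$. Moreover, $\Delta/\sqrt{\log p}\ge c/(k^2\log p)\ge ck^{-3}$, and Lemma 4.5 applies. If $C_1k>p/2$, use (iii) with $m=1$.

*Proof of (iv).* The argument works for every $\delta\in[0,1)$. Let $L$ be as in Lemma 4.7. Place a grid on $[-L,L]^{d_1}$ with mesh between $e^{-L}$ and $2e^{-L}$. It has $N\le e^{2dL}$ nodes. Let $\chi_1,\dots,\chi_N$ be its multilinear hat functions, composed with projection onto the cube. They are $Ce^L$-Lipschitz and sum to one.

Round each $S_t$ independently to node $i$ with probability $\chi_i(S_t)$. Since $|S_t|\le1+|\eta_t|$, the expected displacement is at most $Ce^{-L}$.

Apply Lemma 4.6 to pairs of finite signed measures on $\mathbb R^d$, normed by the sum of their total masses in absolute value. If $\mathsf K,\mathsf K'$ are the two transition kernels, set
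$$M_i(\pi,\pi')=\big((\chi_i\pi)\mathsf K,\ (\chi_i\pi')\mathsf K'\big),\qquad\varphi(\pi,\pi')=\pi(\mathbb R^d)-\pi'(\mathbb R^d),$$
where $\chi_i$ acts on the observed coordinates. Let $v_\emptyset$ be half the pair of laws of $X_1$ and $X'_1$.

Then $2\varphi(v_{\mathbf i})$ is the difference between the two probabilities of the rounded word $\mathbf i$. It is at most $Ce^L\delta$ in absolute value when $|\mathbf i|\le p$, because $\prod_t\chi_{i_t}(s_t)$ is $Ce^L$-Lipschitz.

Each component of $M_iv$ is a signed mixture of the Gaussians in Lemma 4.7. We may therefore take
$$r\le(CL/\sigma)^d\le\tfrac12e^{3dL},\qquad\omega=e^{-(10d+2)L},\qquad\epsilon=e^{-(2d+1)L}.$$
Provided that $2r\le p$, the rounded paths of length $T$ have total variation distance at most
$$2Te^{-L}+\delta\exp(CL^{d+1}\sigma^{-d}).$$

Choose $L=(\sigma^dk/C_2)^{1/(d+1)}$ with $C_2$ large. Then $2r\le p$, and the second term is at most $e^{-L}$. Any two rounded paths are within distance $CLT$, so $W(P_T,P'_T)\le CT^2Le^{-L}$.

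If this $L$ is too small for Lemma 4.7, then $\sigma^{-1}e^{-L}\ge c$, and (iv) follows from the trivial bound $W\le CT$. This completes the proof of Theorem 4.1. Theorem 4.2 is derived in Appendix C. ∎

## 5 CONCLUSION

Fast forgetting does not justify running a latent-state simulator beyond its training length. Its worst-case guarantee is essentially that of concatenating independent windows, even for one-dependent data. A noise floor does justify it, once both the training length and the logarithmic training accuracy sufficiently exceed $\sigma^{-d}$.

We have not determined the constant in the critical exponent $\Theta(d)$, or whether the factor $p^{-2/m}$ is necessary in a fixed dimension. Our lower bounds also leave open the case of very few observed coordinates.

## APPENDICES

## A PROOF OF LEMMA 4.3

We first verify (3). Each finite threshold $x\in\{\theta,\theta'\}$ lies in $[0,\sqrt{2\log p}]$. The normal density on $[x-\tau,x+\tau]$ is at most $Ce^{x\tau}(1+x)(1-\Phi(x))$. Multiplying by $2\tau$ gives (3) when the constant in $\tau$ is small.

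To generate $(\xi_t,b_t)$, cut $[0,1]^m$ into $3Q$ equal boxes with sides $1/(3q_1),1/q_2,\dots,1/q_m$. Assign $n_x=\lceil2Q\nu(x)\rceil$ of them to each $x\in\Lambda$. This is possible because $\sum_xn_x\le3Q$. Multiply each assigned box by the interval $[0,2Q\nu(x)/n_x]$, whose length is in $[1/2,1]$. The resulting boxes in $[0,1]^{m+1}$ have sides at least $c/q_*$, and those labeled $x$ have total volume $\frac23\nu(x)$.

For a uniform point $z\in[0,1]^{m+1}$, let $\xi$ be the label of its box. Let $b$ be twice its distance to the boundary of that box, after rescaling the box to a unit cube. Put $b=0$ outside the boxes. Then $b$ is $Cq_*$-Lipschitz, $\mathbb P(b\ge1/2)\ge c$, and $\xi$ has law $\nu$ given any positive value of $b$.

When $b=0$, the output does not depend on $\xi$, so in the analysis we may redraw $\xi$ from $\nu$. This makes $\xi$ and $b$ independent, as Section 3.1 requires.

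The variables $U_t,V_t,z_t,\zeta_t,g_t,g'_t$ are Lipschitz functions of one standard Gaussian vector $\Gamma_t\in\mathbb R^{3m+4}$. We use $\Phi$ for the uniform variables, and also a 2-Lipschitz quantile function for $\zeta_t$. Thus $Z_t=f_\vartheta(\Gamma_t,U_{t-1},V_{t-1})$ for a function $f_\vartheta$.

The weight vanishes wherever the type or a label in use jumps. Hence $f_\vartheta$ is continuous, vanishes off $\{w>0\}$, and has local Lipschitz constant at most $Ca(q_*+1/\tau)$ on that set. It is therefore globally Lipschitz with the same constant.

Let $c_0=\rho/(4m)$, and let $y^\circ$ denote the $2m$ coordinates of $y$ that generate $(U,V)$. Define
$$Y_{t+1}=\Gamma_{t+1},\qquad Y'_{t+1}=c_0\Phi(Y_t^\circ)+\sigma\eta'_{t+1},$$
$$S_{t+1}=f_\vartheta(Y_t,\ Y'_t/c_0\bmod1)+\sigma\eta''_{t+1}.$$
This has the form (1), with a constant diagonal $\Sigma$ whose entries are $1$ or $\sigma$. Assumption 1 holds when the constant in $a$ is small.

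Shift the index of $S$ by one and put $N_t=(\eta'_t,\eta''_{t+1})$. Then $S_t$ is a function of $(\Gamma_{t-1},\Gamma_t,N_t)$, so the process is one-dependent, and $|S_t-Z_t|\le C\sigma|N_t|$. By (4), the noise $\eta'_t$ shifts the angles by an amount determined by $R_t$ and $\eta'_t$. This gives a map $\Psi$ that does not depend on $\vartheta$. Its first three arguments affect its value by at most $2a\le1$. ∎

## B PROOF OF LEMMA 4.7

Let $f$ be one of the densities, and let $D=[-B,B]^d$ with $B=C_3\sqrt L$. The periodization of $f$, restricted to $D$, differs from $f$ in $L^1$ by at most $2\int_{D^c}f\le Ce^{-B^2/4}$.

Its Fourier coefficient at $u\in(\pi/B)\mathbb Z^d$ has modulus at most $(2B)^{-d}e^{-\sigma^2|u|^2/2}$. Discarding the frequencies with $|u|>B/\sigma$ therefore costs at most
$$e^{-B^2/4}\sum_ue^{-\sigma^2|u|^2/4}\le e^{-B^2/4}(CB/\sigma)^d$$
in $L^1(D)$. Since $1/\sigma\le e^L$, the total error is at most $e^{-(10d+2)L}$ for large $C_3$. The retained sines and cosines on $D$ span a space of dimension at most $(CB^2/\sigma)^d$, which does not depend on $f$. ∎

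## C PROOF OF THEOREM 4.2

For the lower bounds, use the pairs from Section 4.3.5, with $\delta=n^{-2}$ in (ii). Their window laws are within $n^{-2}$ in total variation, so the laws of the two samples are within $1/2$. The triangle inequality, integrated against the common part of these laws, gives $\mathcal R\ge\frac14W(P^0_T,P^{1/2}_T)$. Replacing $\log(1/\delta)=2\log n$ by $\log n$ changes only constants.

For the upper bounds, recall that uniformly bounded Lipschitz functions on a ball of radius $B\ge1$ have uniform $\alpha$-entropy at most $C(B/\alpha)^d$ [12]. Thus $\log M\le C(\alpha^{-1}\log n)^d$.

Let $P^*$ be a net element within $\alpha$ of the true coefficients, and drive both stationary recursions with the same noise. Since $\mathbb P(|X_t|>\log n)\le C\alpha$,
$$\mathbb E|X_{t+1}-X^*_{t+1}|\le\rho\,\mathbb E|X_t-X^*_t|+C\alpha.$$
Stationarity gives $W(P_p,P^*_p)\le Cp\alpha$.

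Each $f\in\mathcal F$ satisfies $|f(S)|/p\le1+p^{-1}\sum_t|\eta_t|$. Hence $f(S)/p$ is sub-Gaussian with a constant parameter, and
$$\mathbb E\max_{f\in\mathcal F}|\mathbb P_nf-P_pf|\le Cp\sqrt{\log(2M)/n}\le Cp\alpha.$$
The definitions of $\mathcal F$ and $\hat P$ give $W(\hat P_p,P^*_p)\le2\max_f|P^*_pf-\mathbb P_nf|$. Combining these estimates,
$$\mathbb E\,W(\hat P_p,P_p)\le Cp\alpha\le Cn^{-1/(2d+6)}.$$
Inequality (9) now gives (i).

For (iv), put $\delta=n^{-1/(4d+12)}$. By Markov's inequality, $W(\hat P_p,P_p)\le\delta$ except with probability $C\delta$. On this event, the proof of Theorem 4.1(iv) applies with $\min\{p,\log(1/\delta)\}\ge ck$. The exceptional event contributes at most $CT\delta\le CTe^{-ck}$, which is absorbed in the stated bound. ∎
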